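# On the Reliability Function of Degraded Broadcast Channels with Private Messages and Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Burnashev's formula gives the best error exponent of variable-length feedback codes with one receiver. When several receivers want private messages, they reach tentative decisions at different times, and several of them may have to be told through the same input that they are wrong. We show that this conflict costs nothing in the exponent if the encoder eliminates the wrong decisions one at a time. For physically degraded broadcast channels with positive transition probabilities, we obtain single-letter formulas, with matching converses, for (1) the reliability function at every rate vector and for any number of receivers, and (2) the whole region of exponent pairs for two receivers. The reliability function can exceed the exponent of two-phase schemes by an arbitrarily large factor, and the exponent region need not be convex.

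## 1 Introduction

Feedback does not increase the capacity of a memoryless channel, but it greatly improves reliability when the transmission time may be random. Burnashev [1] proved that the best error exponent at rate $R$ is $B(1-R/C)$, where $C$ is the capacity and $B$ is the largest divergence between two rows of the channel. Yamamoto and Itoh [2] attain it in two phases: the receiver makes a tentative decision, and the encoder then confirms or rejects it.

The basic broadcast model whose feedback capacity is known is the *physically degraded* channel. Superposition coding is optimal for it without feedback [3, 4] and with feedback [5], and a strong converse holds [6]. Exponents of fixed-length broadcast codes without feedback have also been studied [7, 8].

Work on variable-length exponents beyond one message and one receiver falls into two groups. The first has several terminals. Truong and Tan [9] bound the reliability function for broadcasting a *common* message and determine it for degraded channels, and [10] gives bounds for multiple access. The second has one receiver and several message layers. Building on implicit confirmation [11] and the red-alert exponent [12], Nakiboğlu, Gorantla, Zheng and Coleman [13] characterize the exponents of the layers. Their setting is essentially that of identical receivers, and it is the closest to ours. We know of no exact result for private messages sent to different receivers.

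We solve this problem with an idea from bandit identification. Tirinzoni and Degenne [14] observed that the pieces of an alternative hypothesis need not be refuted together. Each piece can be dropped when its own likelihood ratio test fires, and sampling can then be redirected to the survivors. Here the pieces are the wrong tentative decisions, and the encoder plays the role of the sampling rule. We prove that (1) elimination protects every receiver, to first order, as well as if the encoder attended to it alone; (2) combined with superposition coding, it attains the reliability function for any number of receivers; (3) with two receivers, a second scheme completes the region of individual exponents.

### 1.1 Variable-length broadcasting with feedback

A memoryless channel with finite alphabets has input $X\in\mathcal X$ and outputs $Y_1,\dots,Y_K$. We write $W_k$ for the channel from $X$ to $Y_k$, and $PW_k$ for its output law under the input law $P$.

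**Assumption 1.1.** The variables $X\to Y_1\to\dots\to Y_K$ form a Markov chain, all entries $W_k(y|x)$ are positive, and the rows of $W_K$ are not all equal.

This assumption is in force throughout, so receiver 1 is the strongest. Positivity amounts to finiteness of Burnashev's constants, as in [9]. Logarithms are natural, and $\kappa:=\max_{k,x,y}\log(1/W_k(y|x))$.

The messages $M=(M_1,\dots,M_K)$ are independent, with $M_k$ uniform on a set of size $N_k\ge2$. A code consists of:

1. An *encoder*: for every $t\ge1$, the input $X_t$ is a function of $M$ and all earlier outputs.
2. *Decoders*: receiver $k$ has a stopping time $\tau_k$ for its own outputs, and an estimate $\hat M_k$ computed from $Y_k^{\tau_k}=(Y_{k,1},\dots,Y_{k,\tau_k})$.

Let $\varepsilon_k:=\mathbb P(\hat M_k\ne M_k)$.

**Definition 1.2 (Achievability).** A pair $(R,E)\in\mathbb R_+^K\times\mathbb R_+^K$ is achievable if some sequence of codes satisfies, for all $k$ and as $n\to\infty$,
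$$\mathbb E[\max_j\tau_j]\le n+o(n),\qquad \log N_k\ge nR_k-o(n),\qquad \varepsilon_k\to0,\qquad \log\frac1{\varepsilon_k}\ge nE_k-o(n).$$

The set $\mathcal E$ of achievable pairs is closed, by a diagonal argument. The *reliability function* is the best exponent of the probability that some receiver errs:
$$E^\star(R):=\sup\{e:(R,(e,\dots,e))\in\mathcal E\}.$$

The capacity region $\mathcal C$ is the convex set of $R\ge0$ such that $R_k\le I(U_k;Y_k|U_{k+1})$ for all $k$, for some Markov chain $U_{K+1}\to\dots\to U_2\to U_1=X$. We measure the load of $R$ by $\gamma(R):=\inf\{g>0:R/g\in\mathcal C\}$.

**Example: a binary channel followed by erasures.** Let $K=2$, and let $W_1$ be binary symmetric with crossover probability $p\in(0,1/2)$. Let $Y_2=Y_1$ with probability $\alpha\in(0,1)$, and let $Y_2$ be an erasure otherwise. Mutual informations and divergences at receiver 2 are $\alpha$ times those at receiver 1. Hence $\gamma(R)=(R_1+R_2/\alpha)/C$, where $C$ is the capacity of $W_1$.

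### 1.2 Log-likelihood ratio confirmation tests

A receiver can confirm its decision while the channel carries other data, by checking that its outputs have the expected law [11, 12, 13]. For an input law $P$, define
$$\beta_k(P):=\max_{x\in\mathcal X}D\big(PW_k\,\|\,W_k(\cdot|x)\big),$$
and let the *rejection letter* $a_k(P)$ be a maximizer.

Suppose that, before a block $b$ of channel uses, receiver $k$ forms *forecasts* $(P_t)_{t\in b}$ of the input law. It *passes* the block if
$$\Lambda_{k,b}:=\sum_{t\in b}\log\frac{P_tW_k(Y_{k,t})}{W_k(Y_{k,t}|a_k(P_t))}\ \ge\ h_{k,b}, \tag{1}$$
where $h_{k,b}$ is a threshold. The encoder *targets* receiver $k$ by sending $a_k(P_t)$ at each $t\in b$. In that case $e^{\Lambda_{k,b}}$ has conditional mean one, so
$$\mathbb P(k\text{ passes }b\mid\text{past})\le e^{-h_{k,b}}. \tag{2}$$

For a pair of random variables $(V,X)$, put $G_k(X|V):=\mathbb E[\beta_k(P_{X|V})]$. This is the mean of a summand of (1) when the input is $X$ and the forecast is $P_{X|V}$. Convexity of $\beta_k$ and data processing give
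$$0\le G_j(X|V')\le G_k(X|V)\le G_k(X|X)\le B_k\le\kappa \tag{3}$$
whenever $k\le j$ and $V'$ is a function of $V$. Here $B_k:=\max_P\beta_k(P)$ is Burnashev's constant for $W_k$.

## 2 Elimination rules for confirmation

Even on a degraded channel, different receivers can need different rejection letters. Let $Y_1$ be a pair of independent bits, with means $(\frac12,\frac12)$, $(\frac14,\frac12)$ and $(\frac12,\frac18)$ under the inputs $0,1,2$, and let $Y_2$ be the first bit. If both receivers forecast the input 0, the rejection letter for receiver 1 is 2, which receiver 2 cannot distinguish from 0. No fixed rejection word is best for both. We resolve this conflict for any code of the following form.

**Definition 2.1 (Forecasting code).** A forecasting code of length $n$ has a partition of $\{1,\dots,n\}$ into $L$ consecutive blocks and a random codebook $(x^n(m))_m$. The codebook, including any auxiliary sequences, is known to all parties. Receiver $k$ makes a tentative decision at a fixed block boundary, its *decision time*. In each later block $b$ it runs the test (1), with a deterministic threshold and with forecasts computed from its outputs before $b$.

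The code is *$\delta$-good* if, for every $m$, sending $x^n(m)$ unchanged makes all tentative decisions correct and all tests pass with probability at least $1-\delta$ over the codebook and the channel.

**Elimination at the encoder.** Transmission proceeds in rounds of length $n$, each with a fresh codebook. A receiver stops at the end of the first round in which it passes all its tests, and returns that round's tentative decision.

At the start of a block, call a receiver *active* if it has not stopped, has made a wrong tentative decision in this round, and has failed no test in this round. The encoder knows the active set through feedback, and acts as follows.

- If no receiver is active, it sends the codeword.
- Otherwise, it targets an active receiver whose threshold for this block is largest.

**Lemma 2.2 (Elimination).** A $\delta$-good forecasting code with $\delta<1$ yields a deterministic variable-length code with $\mathbb E[\max_k\tau_k]\le n/(1-\delta)$ and
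$$\varepsilon_k\le\frac1{1-\delta}\min\Big\{\delta,\ (L+1)^{K-1}\exp\Big(-\sum_bh_{k,b}+(K-1)\bar h\Big)\Big\}.$$
The sum is over the blocks tested by $k$, and $\bar h:=\max\{0,\max_{j,b}h_{j,b}\}$.

The proofs for this section are in Appendix B. The lemma rests on a dichotomy. While $k$ is active, either the target passes, which is at least as unlikely as (2) requires for $k$, or the target is eliminated, which can happen to other receivers only $K-1$ times. A similar priority principle appears in models of deterrence [15]. Targeting may corrupt the data of receivers that have not yet decided, but they are then protected by the same rule.

### 2.1 The reliability function

We let the receivers decide from the weakest to the strongest. Time is divided into phases $j=K,K-1,\dots,0$, in that order. In phase $j$, receivers $1,\dots,j$ get data and the others confirm.

Formally, choose $t_0,\dots,t_K\ge0$ with sum one. For each $j$, choose the law of a finite Markov chain $U_{j+1}\to U_j\to\dots\to U_1=X$, and mark quantities evaluated under it by a superscript $(j)$. Let $\mathcal R_{\rm w}$ be the set of nonnegative $(R,E)$ such that, for some such choice and all $k$,
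$$R_k\le\sum_{j\ge k}t_j\,I^{(j)}(U_k;Y_k|U_{k+1}), \tag{4}$$
$$E_k\le\sum_{j<k}t_j\,G_k^{(j)}(X|U_{j+1}). \tag{5}$$
Each auxiliary variable needs at most $(|\mathcal X|+K)^K$ values (Lemma A.1), so this description is finite-dimensional.

**Theorem 2.3 (Reliability function).** Every point of $\mathcal R_{\rm w}$ is achievable. Conversely, every achievable $(R,E)$ with $E_1\le\dots\le E_K$ lies in $\mathcal R_{\rm w}$. In particular, for every $R\in\mathcal C$,
$$E^\star(R)=\max\ \min_{1\le k\le K}\ \sum_{j<k}t_j\,G_k^{(j)}(X|U_{j+1}),$$
where the maximum is over all phase lengths and laws satisfying (4).

For $K=1$ this is Burnashev's formula. For identical receivers, $\mathcal R_{\rm w}$ has the form of the region in [13]. If only $R_K$ is positive, the value is $B_K(1-R_K/C_K)$, with $C_K$ the capacity of $W_K$, which agrees with the common-message exponent of [9].

**Corollary 2.4.** For every $R\in\mathcal C$,
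$$B_K(1-\gamma(R))\le E^\star(R)\le\min\{B_K,\ B_1(1-\gamma(R))\}.$$

The lower bound is the best value obtainable with only the phases $K$ and $0$, that is, with the direct analogue of the Yamamoto–Itoh scheme.

### 2.2 An example

In the erasure example, put
$$B:=(1-2p)\log\frac{1-p}{p},\qquad A:=\frac12\log\frac1{4p(1-p)}.$$
These are the values of $\beta_1$ at a point mass and at the uniform law. The two-phase exponent is $\alpha B(1-\gamma(R))$.

**Proposition 2.5.** In the erasure example, $E^\star(0)=\alpha B$. Moreover, for $R\in\mathcal C$,
$$E^\star(R)=B(1-\gamma(R))\qquad\text{whenever}\qquad \alpha AR_1/C\ge(1-\alpha)B(1-\gamma(R)).$$

The condition holds near every point with $\gamma(R)=1$ and $R_1>0$. There the optimal exponent is $1/\alpha$ times the two-phase exponent. It also follows that $E^\star$ is not affine along any ray with $R_1>0$, in contrast with the single-user and degraded common-message cases.

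## 3 Confirming the strong receiver first

Now let $K=2$. If receiver 1 needs the larger exponent, it may pay to let it decide first and confirm while $M_2$ is still being sent. Since it has the better channel, it can decode parts of $M_2$ ahead of receiver 2 and use them to predict the input. By (3), sharper forecasts make its tests stronger.

Choose $t_0,t_1,t_2\ge0$ with sum one, a law of $(U,X)$ for phase 2, a law of $(V,X)$ for phase 1, and a law of $X$ for phase 0. Let $\mathcal R_{\rm s}$ be the set of nonnegative $(R,E)$ that satisfy, for some such choice,
$$
\begin{aligned}
R_1&\le t_2I^{(2)}(X;Y_1|U),\\
R_2&\le t_2I^{(2)}(U;Y_2)+t_1I^{(1)}(X;Y_2),\\
R_1+R_2&\le t_2I^{(2)}(X;Y_1)+t_1I^{(1)}(X;Y_1|V),\\
E_1&\le t_1G_1^{(1)}(X|V)+t_0G_1^{(0)}(X|X),\\
E_2&\le t_0G_2^{(0)}(X|X).
\end{aligned} \tag{6}
$$

The variable $V$ represents what receiver 1 knows in advance. The third inequality limits this knowledge, since the input must stay unpredictable enough to keep receiver 1 ahead. It resembles the information constraint of [16], and we attain it with block-Markov superposition coding [17].

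### 3.1 Properties

**Theorem 3.1 (Exponent region).** For $K=2$, we have $\mathcal E=\mathcal R_{\rm w}\cup\mathcal R_{\rm s}$.

The proofs for this section are in Appendix C. The next result shows that both sets are needed, and that their union cannot be replaced by its convex hull.

**Proposition 3.2.** In the erasure example, let $\gamma(R)=1$ and $R_1,R_2>0$. Every achievable exponent pair satisfies $E_1E_2=0$, and both of the following pairs are achievable:
$$\Big(0,\ \frac{\alpha AR_1}{C}\Big),\qquad\Big(\frac{R_2}{\alpha C}\big(\alpha A+(1-\alpha)B\big),\ 0\Big).$$

Thus, at these rates on the capacity boundary, either receiver can have an exponentially small error probability, but not both.

## 4 Conclusion

We determined the variable-length reliability function of positive, physically degraded broadcast channels with private messages, and the full exponent region for two receivers. Elimination reduces the protection of many receivers to single-receiver tests, which leaves only the design of a fixed-length code with good forecasts.

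Some cases remain open. For $K\ge3$, we have not characterized exponent vectors in which a stronger receiver needs more protection than a weaker one. Channels with zero entries are not covered. For channels that are only stochastically degraded, our schemes still work but our converse does not apply.

# Appendix

## A Preliminaries

**Lemma A.1.** In $\mathcal R_{\rm w}$, auxiliary alphabets of size $(|\mathcal X|+K)^K$ suffice. In $\mathcal R_{\rm s}$, size $|\mathcal X|+2$ suffices. Both regions are compact.

*Proof.* View the chain of phase $j\ge1$ as a tree that successively reveals $U_{j+1},\dots,U_2$. Label each node with the conditional law of $X$, so that a label is the average of its children's labels. Since
$$I(U_k;Y_k|U_{k+1})=I(X;Y_k|U_{k+1})-I(X;Y_k|U_k),$$
each of the $K$ quantities contributed by this phase is the expectation of a continuous function of the labels along a random path.

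Proceed down from the root. At each node, Carathéodory's theorem lets us reweight the children so that at most $|\mathcal X|+K$ remain, while preserving the node's label and these $K$ conditional expectations. The tree has depth at most $K$, which gives the first bound.

For $\mathcal R_{\rm s}$, preserve the law of $X$ together with $I(X;Y_1|U)$ and $I(X;Y_2|U)$ in phase 2, and together with $I(X;Y_1|V)$ and $G_1(X|V)$ in phase 1. Compactness follows by continuity. ∎

**Lemma A.2.** In each region, the points that have positive rates and satisfy all rate inequalities strictly are dense.

*Proof.* Consider the following time-division law. Draw $i$ uniformly from $\{1,\dots,K\}$ and, independently, $X$ uniformly from $\mathcal X$. For $k\ge2$, set $U_k=(i,X)$ if $k\le i$, and $U_k=i$ otherwise. Then $I(U_k;Y_k|U_{k+1})=I(X;Y_k)/K>0$ for every $k$.

Multiply all phase lengths by $1-\eta$, and add a portion of length $\eta$ with this law to phase $K$. Append the indicator of that portion to every auxiliary variable of the phase. For $\mathcal R_{\rm s}$, use $U=U_2$. Each exponent bound is multiplied by $1-\eta$. Each rate bound becomes strictly larger than $1-\eta$ times its old value, because its terms are linear or concave under this mixing. Let $\eta\to0$. ∎

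**Typicality.** Call a tuple of length-$n$ sequences *typical* for a law if its empirical frequencies are within $n^{-1/3}$ of that law and vanish where the law vanishes. We use the following consequence of the method of types [18, Chapter 2].

**(T)** If $(S_t,U_t,Y_t)_{t\le n}$ are i.i.d., they are typical with probability tending to one. If each $U'_t$ is drawn afresh from $P_{U|S}(\cdot|S_t)$, then $(S,U',Y)$ is typical for the same law with probability at most $\exp(-nI(U;Y|S)+o(n))$.

## B Proofs of Section 2

### B.1 Proof of Lemma 2.2

**One round.** Fix the message, the codebooks and the history before a round. Suppose receiver $k$ returns a wrong decision at the end of this round. Then it is active at the start of every block it tests. Each such block therefore has a target, whose threshold is at least $h_{k,b}$. A target that fails is not $k$, and is never active again in the round. Hence the target fails in at most $K-1$ of these blocks.

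Let $\Gamma_b$ be the event that $k$ is active at the start of $b$ and the target passes $b$. By (2), the conditional probability of $\Gamma_b$ given the past is at most $e^{-h_{k,b}}$. For any fixed set $S$ of at most $K-1$ blocks tested by $k$, successive conditioning gives
$$\mathbb P\Big(\bigcap_{b\notin S}\Gamma_b\Big)\le\exp\Big(-\sum_bh_{k,b}+(K-1)\bar h\Big),$$
where $b$ ranges over the blocks tested by $k$. There are at most $(L+1)^{K-1}$ such sets. So the probability that $k$ errs in this round is at most
$$q_k:=(L+1)^{K-1}\exp\Big(-\sum_bh_{k,b}+(K-1)\bar h\Big).$$

**All rounds.** Call a round *clean* if every receiver that has not yet stopped decides correctly and passes all its tests. Along an output sequence with this property, nobody is ever active. Such a sequence therefore has the same probability as when the codeword is sent unchanged. With independent codebooks, each round is thus clean with conditional probability at least $1-\delta$.

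Let $\rho$ be the index of the first clean round. Then $\mathbb E[\rho]\le1/(1-\delta)$, and we can fix a sequence of codebooks for which this inequality still holds. For that sequence,
$$\max_k\tau_k\le n\rho,\qquad \varepsilon_k\le\mathbb P(\rho>1)\le\frac\delta{1-\delta},\qquad \varepsilon_k\le\sum_{r\ge1}\mathbb P(\rho\ge r)\,q_k\le\frac{q_k}{1-\delta}.\qquad∎$$

### B.2 Achievability in Theorem 2.3

Since $\mathcal E$ is closed, Lemma A.2 lets us assume that all rates are positive and (4) is strict. Fix $\eta>0$ and an integer $\ell\ge1$, and let $N_k=\lceil e^{nR_k}\rceil$. Give phase $j$ length $\lfloor t_jn\rfloor$, and cut each nonempty phase into $\ell$ blocks whose lengths differ by at most one. We construct an $o(1)$-good forecasting code.

**Codebook.** Independently for each time $t$ in phase $j$, draw $u_{j+1,t}$ from the law of $U_{j+1}$. This symbol is the same for all messages. Then, for $k=j,\dots,1$ and each $(m_k,\dots,m_K)$, draw $u_{k,t}(m_k,\dots,m_K)$ from $P^{(j)}_{U_k|U_{k+1}}$ given $u_{k+1,t}(m_{k+1},\dots,m_K)$. The input is $u_{1,t}(m)$.

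**Decisions.** Receiver $k$ decides at the end of phase $k$. For $i=K,\dots,k$ in turn, it seeks the unique $m_i$ for which $(u_{i+1},u_i,Y_k)$ is typical in every nonempty phase $j\ge i$. If there is no unique candidate, it uses a default value.

Given the true values of $m_{i+1},\dots,m_K$, fact (T) shows that the true $m_i$ qualifies with probability tending to one. Some wrong value qualifies with probability at most
$$\exp\Big(nR_i-n\sum_{j\ge i}t_jI^{(j)}(U_i;Y_k|U_{i+1})+o(n)\Big).$$
This tends to zero, because $I(U_i;Y_k|U_{i+1})\ge I(U_i;Y_i|U_{i+1})$ for $k\le i$.

**Tests.** In phase $j<k$, receiver $k$ forecasts $P^{(j)}_{X|U_{j+1}}(\cdot|u_{j+1,t})$ and uses the thresholds
$$h_{k,b}=|b|\big(G_k^{(j)}(X|U_{j+1})-\eta\big).$$
When the codeword is sent unchanged, the summands of (1) within a block are bounded and i.i.d., with mean $G_k^{(j)}(X|U_{j+1})$. The number of blocks is fixed, so all tests pass with probability tending to one.

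By (5), $\sum_bh_{k,b}\ge n(E_k-\eta)-O(1)$. Also $\bar h\le\kappa(n/\ell+1)$. Lemma 2.2 therefore gives vanishing errors and exponents at least $E_k-\eta-(K-1)\kappa/\ell$. Let $\eta\to0$ and $\ell\to\infty$. ∎

### B.3 A converse for every order of decisions

As in [19], we split the transmission at the time when a posterior becomes large. Here there are $K$ such times, and their order is random. We freeze them by conditioning on an event of polynomially small probability, using the change-of-measure method of [20].

Fix $(R,E)\in\mathcal E$, a sequence of codes achieving it, and $\eta\in(0,1)$. Put $T=\lfloor(1+\eta)n\rfloor$ and
$$Z_{k,t}:=(Y_{k,t},\dots,Y_{K,t}),\qquad U_{k,t}:=(M_k,\dots,M_K,Z_k^{t-1}),\qquad V_{k,t}:=(M_k,Z_k^{t-1}).$$
Let $U_{K+1,t}$ be constant. Both $U_{k+1,t}$ and $V_{k,t}$ are functions of $U_{k,t}$, and $X_t$ is a function of $U_{1,t}$. Primed variables $Y'_{k,t},Z'_{k,t}$ denote the outputs of a fresh use of the channel with input $X_t$.

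**Lemma B.1.** For all large $n$, there are deterministic times $s_1,\dots,s_K\in\{0,\dots,T\}$ and a law $\mathbb Q$ of $(M,Z_1^T)$ under which, for every $k$,
$$nR_k\le\sum_{t\le s_k}I(U_{k,t};Y'_{k,t}|U_{k+1,t})+o(n), \tag{7}$$
$$(1-\eta)nE_k\le\sum_{s_k<t\le T}G_k(X_t|V_{k,t})+o(n). \tag{8}$$
If $K=2$ and $s_1<s_2$, then also
$$n(R_1+R_2)\le\sum_{t\le s_1}I(X_t;Y'_{1,t})+\sum_{s_1<t\le s_2}I(X_t;Y'_{1,t}|V_{1,t})+o(n). \tag{9}$$

*Proof.* **Step 1: posterior odds.** Under the true law $\mathbb P$, let
$$O_{k,t}:=\log\frac{\mathbb P(M_k=m\mid Z_k^t)}{\mathbb P(M_k\ne m\mid Z_k^t)}\bigg|_{m=M_k}.$$
We have $O_{k,0}\le0$. By physical degradedness, the law of the weaker outputs given $Y_{k,t}$ does not depend on the input, so it cancels in Bayes' rule. Hence
$$O_{k,t}-O_{k,t-1}=\log\frac{p_{k,t}(Y_{k,t})}{q_{k,t}(Y_{k,t})}. \tag{10}$$
Here $p_{k,t}$ and $q_{k,t}$ are the laws of $Y_{k,t}$ given $Z_k^{t-1}$ and, respectively, $\{M_k=m\}$ and $\{M_k\ne m\}$, evaluated at $m=M_k$. Both are mixtures of rows of $W_k$ and are functions of $V_{k,t}$. In particular, the increments are at most $\kappa$ in absolute value.

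Let $\pi:=\mathbb P(M_k=\hat M_k\mid Z_k^{\tau_k})$. On the event $\{\hat M_k=M_k\}$ we have $O_{k,\tau_k}=\log(\pi/(1-\pi))$. So, for every $z$,
$$\mathbb P(\hat M_k=M_k,\ O_{k,\tau_k}\le z)=\mathbb E\big[\pi\,\mathbf 1\{\pi\le e^z(1-\pi)\}\big]\le e^z\varepsilon_k.$$
Positivity of the channel implies $\varepsilon_k>0$. Take $z_k=(1-\eta)\log(1/\varepsilon_k)$, which is positive for large $n$. Then $\mathbb P(O_{k,\tau_k}\le z_k)\le\varepsilon_k+\varepsilon_k^\eta\to0$.

**Step 2: freezing the times.** Markov's inequality gives $\mathbb P(\max_k\tau_k\le T)\ge\eta/(1+\eta)-o(1)$. So for large $n$, with probability at least $\eta/3$, we have $\tau_k\le T$ and $O_{k,\tau_k}>z_k$ for all $k$. On this event, the time $\sigma_k:=\min\{t\ge0:O_{k,t}\ge0\}$ satisfies $\sigma_k\le\tau_k$ and $O_{k,\sigma_k}\le\kappa$.

By the pigeonhole principle, there are deterministic $s_k\le d_k\le T$ for which the event
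$$F:=\{0\le O_{k,s_k}\le\kappa\ \text{ and }\ O_{k,d_k}>z_k\ \text{ for all }k\}$$
has probability at least $(\eta/3)(T+1)^{-2K}$. This event is determined by $(M,Z_1^T)$. Let $\mathbb Q:=\mathbb P(\cdot|F)$, so that
$$\Delta:=D(\mathbb Q\|\mathbb P)=\log\frac1{\mathbb P(F)}=O(\log n).$$

From now on, entropies, informations and $G_k$ are computed under $\mathbb Q$. On $F$, the message $M_k$ has $\mathbb P$-posterior at least $1/2$ at time $s_k$, and at most two values can have this property. Also, $\mathbb Q(M=m)\le e^\Delta/\prod_kN_k$. Therefore
$$H(M_k|Z_k^{s_k})\le\log2,\qquad H(M)\ge\sum_k\log N_k-\Delta. \tag{11}$$

**Step 3: restoring the channel.** Let $\theta_t$ be the total variation distance between the laws of $(U_{1,t},Z_{1,t})$ and $(U_{1,t},Z'_{1,t})$ under $\mathbb Q$. The chain rule for divergence and Pinsker's inequality give $2\sum_{t\le T}\theta_t^2\le\Delta$. Hence $\sum_t\theta_t\le\sqrt{T\Delta/2}=o(n)$.

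Let $\omega$ be a concave, nondecreasing modulus of continuity of entropy on the output alphabets, with respect to total variation. For any function $S$ of $U_{1,t}$, Jensen's inequality gives
$$|H(Z_{k,t}|S)-H(Z'_{k,t}|S)|\le\omega(\theta_t).$$
By degradedness, $Z'_{k,t}$ carries the same information about $U_{1,t}$ as $Y'_{k,t}$. So, for any two functions $S,S'$ of $U_{1,t}$,
$$|I(S';Z_{k,t}|S)-I(S';Y'_{k,t}|S)|\le2\omega(\theta_t). \tag{12}$$
Moreover, $\sum_t\omega(\theta_t)\le T\omega(\sum_t\theta_t/T)=o(n)$.

**Step 4: rates.** Write $M_{>k}=(M_{k+1},\dots,M_K)$. By (11),
$$H(M_k|M_{>k})\ge H(M)-\sum_{j\ne k}\log N_j\ge\log N_k-\Delta.$$
Using (11) again, followed by the chain rule,
$$\log N_k-\Delta-\log2\le\sum_{t\le s_k}I(M_k;Z_{k,t}|M_{>k},Z_k^{t-1})\le\sum_{t\le s_k}I(U_{k,t};Z_{k,t}|U_{k+1,t}).$$
The last step holds because $U_{k+1,t}$ is a function of $(M_{>k},Z_k^{t-1})$. Now (12) gives (7).

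If $K=2$ and $s_1<s_2$, the chain rule gives
$$H(M)=I(M;Z_1^{s_1})+H(M_1|Z_1^{s_1})+\sum_{s_1<t\le s_2}I(U_{1,t};Z_{1,t}|V_{1,t})+H(M_2|M_1,Z_1^{s_2}).$$
The two conditional entropies are at most $\log2$, and the first term is at most $\sum_{t\le s_1}I(U_{1,t};Z_{1,t})$. Apply (11) and (12). Since $Y'_{1,t}$ depends on $U_{1,t}$ only through $X_t$, we obtain (9).

**Step 5: exponents.** On $F$, the increments (10) over $s_k<t\le d_k$ sum to at least $z_k-\kappa$. Take expectations under $\mathbb Q$, and replace $Y_{k,t}$ by $Y'_{k,t}$ at a total cost of at most $2\kappa\sum_t\theta_t=o(n)$.

Given $V_{k,t}$, the law of $Y'_{k,t}$ is $r=\mathbb Q_{X_t|V_{k,t}}W_k$, and
$$\sum_yr(y)\log\frac{p_{k,t}(y)}{q_{k,t}(y)}=D(r\|q_{k,t})-D(r\|p_{k,t})\le\beta_k(\mathbb Q_{X_t|V_{k,t}}).$$
The inequality uses convexity of divergence, as $q_{k,t}$ is a mixture of rows of $W_k$. Sum over $t$, and extend the sum from $d_k$ to $T$ using $G_k\ge0$. This proves (8). ∎

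### B.4 Converse in Theorem 2.3

Assume $E_1\le\dots\le E_K$, and put $s'_k:=\max_{j\ge k}s_j$. Inequality (7) remains true with $s'_k$ in place of $s_k$. Choose $j\ge k$ with $s_j=s'_k$. Since $E_k\le E_j$ and $V_{j,t}$ is a function of $U_{k,t}$, inequality (8) for receiver $j$ and (3) give
$$(1-\eta)nE_k\le\sum_{s'_k<t\le T}G_k(X_t|U_{k,t})+o(n). \tag{13}$$
If $s_1\ge\dots\ge s_K$ already, we can take $j=k$, and then (13) needs no assumption on $E$.

Put $s'_{K+1}=0$ and $s'_0=T$. Let phase $j$ be the interval $(s'_{j+1},s'_j]$, and let $t_j$ be its length divided by $T$. For a nonempty phase, draw an independent time $J$ uniformly from it, and set
$$X=X_J,\qquad U_k=(J,U_{k,J})\quad\text{for }2\le k\le j+1.$$
These variables form the required Markov chain, since $U_{k+1}$ is a function of $U_k$ for $k\ge2$.

The times $t\le s'_k$ make up the phases $j\ge k$. The average of the terms of (7) over such a phase is $I^{(j)}(U_k;Y_k|U_{k+1})$. The later times make up the phases $j<k$. By (3), the average of the terms of (13) over such a phase is at most $G_k^{(j)}(X|U_{j+1})$.

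Thus $\frac nT(R,(1-\eta)E)$ is within $o(1)$ of $\mathcal R_{\rm w}$. Let $n\to\infty$ and then $\eta\to0$. By Lemma A.1, $(R,E)\in\mathcal R_{\rm w}$. Taking all exponents equal gives the formula for $E^\star$. ∎

### B.5 Proofs of Corollary 2.4 and Proposition 2.5

For the lower bound in the corollary, take $t_K=\gamma(R)$ and $t_0=1-\gamma(R)$. In phase 0, use a point mass that maximizes the convex function $\beta_K$. By (3), every receiver gets an exponent of at least $t_0B_K$.

For the upper bound, note that the rate vector of each phase $j\ge1$, padded with zeros, lies in $\mathcal C$. By convexity, (4) implies
$$t_0\le1-\gamma(R). \tag{14}$$
Now (5) gives $E_1\le B_1(1-\gamma(R))$ and $E_K\le B_K$.

In the erasure example, $B_1=B$ and $B_2=\alpha B$, so the corollary gives $E^\star(0)=\alpha B$. For general $R$, make the following choices:

- $t_2=R_2/(\alpha C)$, with $U_3$ constant and $U_2=X$ uniform;
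- $t_1=R_1/C$, with $U_2$ constant and $X$ uniform;
- $t_0=1-\gamma(R)$, with $X$ constant.

They satisfy (4) and yield
$$E_1=B(1-\gamma(R)),\qquad E_2=\alpha AR_1/C+\alpha B(1-\gamma(R)). \tag{15}$$
Under the stated condition $E_2\ge E_1$, and $E_1$ meets the upper bound of the corollary. ∎

## C Proofs of Section 3

### C.1 Achievability in Theorem 3.1

By Theorem 2.3, only $\mathcal R_{\rm s}$ remains to be treated. By Lemma A.2, assume that the rates are positive and that the rate inequalities in (6) are strict. Put
$$c:=t_1\min\{I^{(1)}(X;Y_1|V),\ I^{(1)}(X;Y_2)\}.$$
Add the first two inequalities of (6) and use $I(U;Y_2)\le I(U;Y_1)$. Together with the third inequality, this gives $R_1+R_2<t_2I^{(2)}(X;Y_1)+c$. We also have $R_1<t_2I^{(2)}(X;Y_1)$. Hence there is $r\in[0,R_2]$ such that
$$R_1+R_2-r<t_2I^{(2)}(X;Y_1),\qquad\text{and either }r=0\text{ or }r<c. \tag{16}$$

Fix $\eta>0$ and an integer $\ell\ge1$, and let $N_1=\lceil e^{nR_1}\rceil$. Write $m_2=(\mu_0,\dots,\mu_\ell)$, where $\mu_0$ takes $\lceil e^{n(R_2-r)}\rceil$ values and every other component takes $\lceil e^{nr/\ell}\rceil$ values. Let $\mu_{\ell+1}$ be a constant.

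**Codebook.** Symbols are drawn independently over time from the law of the current phase. Empty phases are omitted.

- Phase 2 is one block of length $\lfloor t_2n\rfloor$. Draw $u_t(\mu_0)$, and then $x_t(\mu_0,m_1)$ given $u_t(\mu_0)$.
- Phase 1 has $\ell+1$ blocks of length $\lfloor t_1n/\ell\rfloor$. In block $i$, draw $v_t(\mu_0,\dots,\mu_{i-1})$, and then $x_t(\mu_0,\dots,\mu_i)$ given that symbol.
- Phase 0 has $\ell$ blocks of length $\lfloor t_0n/\ell\rfloor$. Draw one symbol $x_t$, common to all messages.

We check that this is an $o(1)$-good forecasting code.

**Receiver 1.** At the end of phase 2, which is its decision time, it seeks the unique $(\mu_0,m_1)$ for which $(u,x,Y_1)$ is typical. By (T), candidates with the right $\mu_0$ and a wrong $m_1$ are excluded with probability tending to one, because $R_1<t_2I^{(2)}(X;Y_1|U)$. Candidates with a wrong $\mu_0$ are excluded by (16).

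After block $i\le\ell$ of phase 1, it decodes $\mu_i$ from the typicality of $(v,x,Y_1)$ in that block. If $r=0$, there is nothing to decode. Otherwise $r<t_1I^{(1)}(X;Y_1|V)$, and (T) applies.

**Receiver 2.** At the end of phase 1, it seeks the unique $m_2$ for which $(u,Y_2)$ is typical in phase 2 and $(x,Y_2)$ is typical in every block of phase 1. Classify the wrong candidates by their first wrong component $\mu_i$.

If $i=0$, all these codewords of the candidate are independent of the outputs. The second inequality of (6) and (T) exclude all such candidates with probability tending to one.

If $1\le i\le\ell$, then $r>0$ and there are at most $\exp(nr(\ell-i+1)/\ell+o(n))$ candidates. Their codewords in the $\ell-i+1$ blocks $i+1,\dots,\ell+1$ are independent of the outputs. So one of them qualifies with probability at most
$$\exp\Big(-n\,\frac{\ell-i+1}{\ell}\big(t_1I^{(1)}(X;Y_2)-r\big)+o(n)\Big),$$
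which tends to zero by (16).

**Tests.** In block $i$ of phase 1, receiver 1 computes $v_t$ from its estimates of $\mu_0,\dots,\mu_{i-1}$. It forecasts $P^{(1)}_{X|V}(\cdot|v_t)$ and uses the threshold $|b|(G_1^{(1)}(X|V)-\eta)$. In phase 0, each receiver $k$ forecasts the point mass at $x_t$ and uses the threshold $|b|(G_k^{(0)}(X|X)-\eta)$.

Computed with the true $v_t$, all scores exceed their thresholds with probability tending to one, by the law of large numbers. Receiver 1 uses the true $v_t$ throughout with probability tending to one. So the code is $o(1)$-good.

Its length is at most $n(1+1/\ell)$. We have $\sum_bh_{k,b}\ge n(E_k-2\eta)-O(1)$ and $\bar h\le\kappa n/\ell$. Apply Lemma 2.2, let $\eta\to0$ and $\ell\to\infty$, and use that $\mathcal E$ is closed. ∎

### C.2 Converse in Theorem 3.1

Apply Lemma B.1. If $s_1\ge s_2$, Appendix B.4 shows that $\frac nT(R,(1-\eta)E)$ is within $o(1)$ of $\mathcal R_{\rm w}$, with no assumption on $E$.

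If $s_1<s_2$, let the phases $2,1,0$ be the intervals $(0,s_1]$, $(s_1,s_2]$ and $(s_2,T]$. Let $t_2,t_1,t_0$ be their lengths divided by $T$. In each nonempty phase, draw an independent uniform time $J$ and set $X=X_J$. Set $U=(J,U_{2,J})$ in phase 2 and $V=(J,V_{1,J})$ in phase 1. The inequalities of (6) then hold for $\frac nT(R,(1-\eta)E)$ up to $o(1)$:

- The first is (7) for $k=1$.
- The second follows from (7) for $k=2$. In phase 2, use $I(U;Y_2|J)\le I(U;Y_2)$. In phase 1, use $I(U_{2,J};Y_2|J)\le I(X;Y_2)$.
- The third follows from (9) and $I(X;Y_1|J)\le I(X;Y_1)$.
- The last two follow from (8), using (3) in phase 0.

In both cases the point is within $o(1)$ of the compact set $\mathcal R_{\rm w}\cup\mathcal R_{\rm s}$. Let $n\to\infty$ and then $\eta\to0$. ∎

### C.3 Proof of Proposition 3.2

By convexity of $\mathcal C$, the first two inequalities of (6) imply (14) for $\mathcal R_{\rm s}$ as well. Hence $\gamma(R)=1$ forces $t_0=0$ in both regions. This gives $E_1=0$ in $\mathcal R_{\rm w}$ and $E_2=0$ in $\mathcal R_{\rm s}$, so $E_1E_2=0$ by Theorem 3.1.

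The first pair is (15). For the second, take $t_2=R_1/C$ and $t_1=R_2/(\alpha C)$ in (6), with $X$ uniform in both phases and $U$ constant. Let $V=X$ with probability $1-\alpha$ and let $V$ be blank otherwise, the choice being independent of $X$. Then
$$I(X;Y_1|V)=I(X;Y_2)=\alpha C,\qquad G_1(X|V)=\alpha A+(1-\alpha)B.$$
The three rate constraints hold with equality, and the bound on $E_1$ is the stated value. ∎
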